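# On the Data Needed for Fairness and Accuracy on Many Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning an accurate score under a budget on its group sufficiency gap, or on the closely related within-group calibration gap. The population has many subgroups, which need not be similar, and a perfectly fair score need not exist. For a class of $2^d$ scores and $K$ subgroups with $m$ samples each, we prove that the minimax excess calibration gap has order
$$\sqrt{d/K}+\big(m\min\{m,\log(eKm/d)\}\big)^{-1/3}.$$
An error of order $m^{-2/3}$ therefore remains even with infinitely many subgroups. If the learner can choose the subgroup sizes, error $\varepsilon$ takes $\Theta(d/(\varepsilon^3\log(1/\varepsilon)))$ samples in total, however many subgroups there are. A fixed unbalanced design attains this, whereas equal sizes cost a further factor $\varepsilon^{-2}$. The total sample complexity, and the rate for large $K$, also hold for the sufficiency gap. The lower bounds cover every randomized predictor.

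## 1 Introduction

A risk score should mean the same thing for everyone it is applied to. Group sufficiency formalizes this: among people with the same score, the outcome rate should not depend on the subgroup. The requirement is hardest to meet when subgroups are numerous and small, as with the users of a platform or the hospitals in a network.

Shui et al. [1] posed the problem of learning one predictor that is both accurate and sufficient in this regime. They bound its sufficiency gap by its distance to the subgroup Bayes predictors, and they observe that many subgroups can compensate for few samples in part of their generalization bound. Their guarantee is informative when the subgroup Bayes predictors are close to one another. They leave the general case open and suggest that it calls for collecting enough data in each subgroup.

In the general case, a useful predictor may have to accept a positive gap. The goal is then to reach the *frontier*, that is, the best accuracy available at a given fairness budget. *How much data does this take, and how should it be spread over the subgroups?* We answer both questions up to constant factors.

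**What more subgroups can buy.** We find the minimax rate for all sample sizes $m$ and all numbers of subgroups $K\ge d$ (Theorem 4.1). With polynomially many subgroups, error $\varepsilon$ needs order $\varepsilon^{-3}/\log(1/\varepsilon)$ samples in each. Exponentially many subgroups lower this to $\varepsilon^{-3/2}$, and no number of subgroups lowers it further.

**Optimal data collection.** A design with a few large subgroups and many small ones uses $O(d/(\varepsilon^3\log(1/\varepsilon)))$ samples. No adaptive scheme does better (Theorem 4.2).

**A barrier for every predictor.** Hardness of auditing a score does not imply hardness of learning, because a learner can merge, split or randomize score levels. We construct two populations that produce exactly the same data and that each admit a fair score, although no predictor is fair for both. The barrier persists when the learner may exceed the budget by any constant factor (Theorem 4.3).

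## 2 Related Work

**Group sufficiency.** Liu et al. [2] define the sufficiency and calibration gaps and bound them by the excess risk over the attribute-aware Bayes predictor. This bound and that of [1] need not vanish with more data when subgroups differ. Our guarantees are relative to the best feasible score in a class.

**Multicalibration.** Collina et al. [3] prove that multicalibration [4] has sample complexity $\widetilde\Theta(\varepsilon^{-3})$. Their groups are functions of the features, so a perfect solution always exists, and their error is a maximum over mass-weighted groups. Our predictor does not see the subgroup, and errors add up over subgroups of arbitrarily small mass. Like theirs, our lower bound must prevent the learner from coarsening its scores, but the construction is different.

**Many small subgroups.** Monteiro Paes et al. [5] test a fixed model for disparities over many groups. Li and Yang [6] find minimax Brier risks and identification limits for group-specific recalibration. Rolf et al. [7] study sample allocation under scaling laws for the risk. The closest rates are those of [8, 9] for estimating the distribution of biases of $K$ coins from $m$ tosses each: $1/m$ and $(m\log K)^{-1/2}$. Our two regimes have the same origin as theirs. The exponents differ because the learner must also choose the resolution of its score.

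**Techniques.** Estimating nonsmooth functionals by polynomial approximation, with lower bounds by moment matching, is due to [10, 11]. Our subgroup estimator adapts the $L_1$-distance estimator of Jiao, Han and Weissman [12] to degrees up to the order of $m$. Moment-matched priors with very different absolute means appear in tolerant testing [13]. We also use randomized rounding [14], multilevel Monte Carlo [15] and the signed de Finetti representation [16]. The new ingredients are the two-population construction and the choice of resolution that makes the multilevel cost sharp.

## 3 Preliminaries

A *population* $\Pi$ is a distribution over subgroups. Subgroup $a$ has a distribution $\mathcal D_a$ on $\mathcal X\times\{0,1\}$. We draw $A\sim\Pi$ and then $(X,Y)\sim\mathcal D_A$. A *predictor* $h$ is a possibly randomized map from $\mathcal X$ to $[0,1]$ that sees only $X$. Write $H=h(X)$.

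**Definition 3.1 (Gaps [1, 2]).** The sufficiency gap, calibration gap and pooled calibration error are
$$\mathbf{Suf}_h=\mathbb E\big|\mathbb E[Y|H,A]-\mathbb E[Y|H]\big|,\qquad \mathbf{Cal}_h=\mathbb E\big|\mathbb E[Y|H,A]-H\big|,\qquad \mathbf{ECE}_h=\mathbb E\big|\mathbb E[Y|H]-H\big|.$$

Jensen's inequality and the triangle inequality give
$$\mathbf{ECE}_h\le\mathbf{Cal}_h,\qquad |\mathbf{Suf}_h-\mathbf{Cal}_h|\le\mathbf{ECE}_h.\tag{1}$$
Thus $\mathbf{Suf}_h\le2\mathbf{Cal}_h$, and the two gaps coincide for scores that are calibrated on the pooled population.

Accuracy is measured by $\mathcal L(h)=\mathbb E\,\ell(H,Y)$. We fix any loss $\ell$ with values in $[0,1]$ for which $u\mapsto\ell(u,y)-u^2$ is concave. Examples are the squared loss and the error probability $|u-y|$.

An *instance* consists of a class $\mathcal F$ of at most $2^d$ functions $\mathcal X\to[0,1]$, a budget $\tau$, and a population under which some $f\in\mathcal F$ has $\mathbf{Cal}_f\le\tau$. The learner knows $\mathcal F$ and $\tau$.

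**Definition 3.2 (Reaching the frontier).** A predictor $h$, not necessarily in $\mathcal F$, is *$\varepsilon$-optimal* if
$$\mathbf{Cal}_h\le\tau+\varepsilon,\qquad \mathcal L(h)\le\min\{\mathcal L(f):f\in\mathcal F,\ \mathbf{Cal}_f\le\tau\}+\varepsilon .$$
A learner *has error $\varepsilon$* if on every instance its output is $\varepsilon$-optimal with probability at least $2/3$.

**Definition 3.3 (Data collection).** With *equal sizes*, the learner receives $m$ independent samples from each of $K$ subgroups drawn independently from $\Pi$. With *free collection*, it takes at most $N$ samples. Each comes from a fresh subgroup or from one already drawn, as the learner chooses adaptively.

In both cases the learner knows which samples share a subgroup and has no other information about subgroups. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute positive constants.

## 4 Optimal rates for the fairness gap

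Throughout, $K\ge d\ge1$ and $m\ge1$ are integers, and
$$\Lambda=\min\{m,\ \log(eKm/d)\}.$$

**Theorem 4.1 (Equal sizes).** The minimax error is of order
$$\sqrt{d/K}+(m\Lambda)^{-1/3}.$$

**Theorem 4.2 (Free collection).** For $\varepsilon\le c$, the smallest number of samples with which a learner can have error $\varepsilon$ is
$$N\asymp\frac{d}{\varepsilon^3\log(1/\varepsilon)}.$$
It is attained by a nonadaptive design that depends only on $d$ and $\varepsilon$.

The main lower bounds hold in a stronger form, with no accuracy requirement.

**Theorem 4.3 (No constant factor suffices).** For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. For every learner there is an instance on which
$$\min\{\mathbf{Suf}_h,\mathbf{Cal}_h\}\ge\kappa\tau$$
with probability greater than $1/3$, and whose budget satisfies

1. $\tau\ge c_\kappa(m\Lambda)^{-1/3}$ for equal sizes;
2. $\tau\ge c_\kappa(\mu\log(e\mu))^{-1/3}$, where $\mu=1+N/d$, for free collection.

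By (1), an $\varepsilon$-optimal predictor has $\mathbf{Suf}_h\le2\tau+2\varepsilon$. The factor 2 can be removed. In the *sufficiency problem*, the comparators are the $f\in\mathcal F$ with $\mathbf{Suf}_f+2\mathbf{ECE}_f\le\tau$, of which there is at least one. They include all calibrated scores in $\mathcal F$ with sufficiency gap at most $\tau$. The learner must achieve $\mathbf{Suf}_h\le\tau+\varepsilon$ and loss within $\varepsilon$ of the best comparator.

**Corollary 4.4 (Group sufficiency).**

1. Theorem 4.2 holds for the sufficiency problem.
2. Suppose, as in [1], that the population is uniform over $K$ fixed subgroups, each observed $m$ times. If $K\ge Cd^2m^3$, the minimax error of the sufficiency problem is of order $(m\min\{m,\log K\})^{-1/3}$.

**Discussions.** (a) Equal sizes require $K\gtrsim d/\varepsilon^2$ and $m\Lambda\gtrsim\varepsilon^{-3}$. Their optimal total is therefore $Km\asymp d/(\varepsilon^5\log(1/\varepsilon))$, a factor $\varepsilon^{-2}$ above Theorem 4.2.

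(b) The barrier is not confined to tiny budgets. An excess gap of order $(m\Lambda)^{-1/3}$ is unavoidable at every prescribed budget between $(m\Lambda)^{-1/3}$ and $1/4$ (Appendix D.3).

## 5 Principled Approach

### 5.1 Upper bound for a rounded predictor

The gaps condition on a continuous score, so we first pass to a quantity that can be estimated. For an integer $B\ge1$, let $\phi_v(u)=(1-|Bu-v|)_+$ for $v=0,\dots,B$. The *rounded predictor* $f^B$ outputs $v/B$ with probability $\phi_v(f(x))$. Define
$$G_B(f,\mathcal D)=\sum_{v=0}^B\big|\mathbb E_{\mathcal D}[(Y-f(X))\phi_v(f(X))]\big|,\qquad \bar G_B(f)=\mathbb E_A\,G_B(f,\mathcal D_A).$$

**Lemma 5.1.** We have $0\le G_B\le G_{2B}\le1$ and
$$\mathbf{Cal}_{f^B}-1/B\le\bar G_B(f)\le\mathbf{Cal}_f,\qquad \mathcal L(f^B)\le\mathcal L(f)+B^{-2}.$$

### 5.2 Challenge of limited samples

Averaging over subgroups reduces the variance of an estimate of $G_B$, but it leaves the bias. We therefore accept a large variance within each subgroup in exchange for a small bias.

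**Lemma 5.2 (Subgroup estimator).** Let $B\le m$ and $\log(em)\le L\le m$. For each $f$ there is a randomized statistic $T$ of $m$ samples such that, for every $\mathcal D$,
$$|\mathbb ET-G_B(f,\mathcal D)|\lesssim\sqrt{\frac B{mL}},\qquad \operatorname{Var}T\lesssim\frac{e^{L/10}}m .$$

With $K$ subgroups we can afford $L=\Lambda$. Balancing the bias against the rounding error $1/B$ gives $B\asymp(m\Lambda)^{1/3}$.

### 5.3 Proposed algorithm

As in [1], the algorithm has a subgroup level and a shared level.

> **Algorithm 1.** Input: $\mathcal F$, budget $\tau$, tolerance $\eta$.
>
> 1. *Lower level.* For each $f\in\mathcal F$, compute the statistics of Lemma 5.2 in each subgroup.
> 2. *Aggregation.* Combine them into a resolution $B(f)$ and a gap estimate $\hat\Psi(f)$. Compute the empirical loss $\hat{\mathcal L}(f)$ from one sample per subgroup.
> 3. *Upper level.* Minimize $\hat{\mathcal L}(f)$ subject to $\hat\Psi(f)\le\tau+\eta$. Return $f^{B(f)}$.

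**Lemma 5.3.** The output is $3\eta$-optimal provided that, for every $f\in\mathcal F$,
$$\mathbf{Cal}_{f^{B(f)}}-\eta\le\hat\Psi(f)\le\mathbf{Cal}_f+\eta,\qquad|\hat{\mathcal L}(f)-\mathcal L(f)|\le\eta,\qquad B(f)^{-2}\le\eta.\tag{2}$$

For equal sizes, the aggregation is a median of means (Appendix A). For free collection, we estimate the increments of $\bar G_B$ over dyadic resolutions (Appendix C). An increment with a small mean is cheap to estimate. An increment with a large mean need not be estimated accurately, since a coarser rounding then has a smaller gap.

## 6 Conclusion

Once a positive gap must be tolerated, more subgroups cannot fully replace more samples within a subgroup. We determined the exchange rate between the two up to constants. Only a few of the subgroups need to be large, and the total amount of data does not depend on how many subgroups the population contains.

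## Discussion on Limitations

(1) The results are statistical. Algorithm 1 enumerates a finite class, returns a randomized predictor, and has unoptimized constants. (2) The gaps are averages over subgroups and do not protect each subgroup individually. (3) We do not determine the rate at budgets far below $(m\Lambda)^{-1/3}$, or for fixed populations with $K<Cd^2m^3$.

## A Upper bound for equal sizes

**Proof of Lemma 5.1.** The $\phi_v$ are nonnegative and sum to one. Conditioning on $f(X)$ gives $G_B(f,\mathcal D)\le\mathbb E_{\mathcal D}|\mathbb E_{\mathcal D}[Y|f]-f|\le1$, and hence $\bar G_B(f)\le\mathbf{Cal}_f$.

Showing the resolution as a superscript, we have $\phi_v^B=\sum_w\phi_v^B(w/(2B))\,\phi_w^{2B}$. The triangle inequality then gives $G_B\le G_{2B}$.

Next, $\mathbf{Cal}_{f^B}=\mathbb E_A\sum_v|\mathbb E_{\mathcal D_A}[(Y-v/B)\phi_v(f)]|$. Replacing $v/B$ by $f$ changes this by at most $1/B$.

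Finally, the rounding has conditional mean $f(X)$ and conditional variance at most $B^{-2}$. Jensen's inequality for $\ell(u,y)-u^2$ gives the loss bound. ∎

**Proof of Lemma 5.3.** Every $f$ with $\mathbf{Cal}_f\le\tau$ is feasible in step 3. The selected $f$ therefore has loss within $2\eta$ of the benchmark, and rounding adds at most $\eta$. The output has calibration gap at most $\hat\Psi(f)+\eta\le\tau+2\eta$. ∎

**Proof of the upper bound in Theorem 4.1.** We may assume $K\ge Cd$, since every predictor is 1-optimal. Apply Lemma 5.2 with $L=\Lambda$ and $B=\lfloor(m\Lambda)^{1/3}\rfloor$. For a random subgroup, $T$ has mean within $C/B$ of $\bar G_B(f)$ and variance $O(1+e^{\Lambda/10}/m)$.

Split the subgroups into $8(d+3)$ batches of nearly equal size. Put $y=Km/d$, so that $y\ge m$ and $e^\Lambda\le ey$. A batch average of $T$ has variance
$$\lesssim d/K+y^{-0.9}\lesssim d/K+(m\Lambda)^{-2/3}.$$
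Let $\eta=C(\sqrt{d/K}+(m\Lambda)^{-1/3})$. By Chebyshev's inequality, each batch average is within $\eta/2$ of $\bar G_B(f)$ with probability at least $3/4$. By Hoeffding's inequality, their median $\hat\Psi(f)$ fails this bound with probability at most $e^{-(d+3)}$.

A union bound over $\mathcal F$, Hoeffding's inequality for the losses, and Lemma 5.1 give (2) with probability at least $0.9$. ∎

## B The subgroup estimator

We prove Lemma 5.2.

**Step 1: reduction to counts.** Convert each sample into the symbol $(v,\operatorname{sign}(Y-f(X)))$ with probability $|Y-f(X)|\phi_v(f(X))$, and into a blank with the remaining probability. If $p_v^\pm$ are the symbol probabilities, then
$$G_B=\sum_v|p_v^+-p_v^-|,\qquad \sum_vp_v\le1,\quad\text{where }p_v=p_v^++p_v^-.$$
Assume for now that we have two independent samples, each of Poisson size with mean $n=m/8$. All symbol counts are then independent Poisson variables. For $Z\sim\mathrm{Poi}(\lambda)$, Chernoff's bound and $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give
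$$\Pr\big(\pm(\sqrt Z-\sqrt\lambda)\ge t\big)\le e^{-t^2}\qquad(t\ge0).\tag{3}$$

**Step 2: localization.** Let $r^2=8L/n$, so $r\le8$. For a symbol of probability $p$, let $\hat p$ be its count in the first sample divided by $n$. Define the window
$$I=[\alpha,\beta]=\{x\ge0:|\sqrt x-\sqrt{\hat p}|\le r\}.$$
By (3), $p\notin I$ with probability at most $2e^{-8L}$. When $p\in I$,
$$r\sqrt p\le|I|\le4r(\sqrt p+2r),\qquad(p-\alpha)(\beta-p)\lesssim r^2p.\tag{4}$$
The first two bounds use $r\le\sqrt\beta-\sqrt\alpha\le2r$. For the last, bound the product by $|I|^2$ if $\sqrt p\ge r$ and by $p|I|$ otherwise.

In Steps 3 and 4 we fix $v$ and condition on a first sample whose windows $I^\pm$ contain $p_v^\pm$.

**Step 3: approximation.** Let $k=\lceil L/200\rceil\le L$. Jackson's kernel [17, Ch. 7] is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $k$ and has second moment $O(k^{-2})$. Let $\xi,\xi'$ be independent with this density.

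Parametrize each window as $x^\pm(\theta)=x_0^\pm+b^\pm\cos\theta$, where $x_0^\pm$ is its midpoint and $b^\pm=|I^\pm|/2$. The function
$$P=\mathbb E\,|x^+(\theta+\xi)-x^-(\theta'+\xi')|$$
is a trigonometric polynomial that is even in each angle. It is therefore a polynomial of degree at most $k$ in each of the variables $(x^\pm-x_0^\pm)/b^\pm$.

For either window, $|x(\theta+\xi)-x(\theta)|\le b|\sin\theta||\xi|+b\xi^2/2$ and $b^2\sin^2\theta=(x-\alpha)(\beta-x)$. By (4),
$$\big|P(p_v^+,p_v^-)-|p_v^+-p_v^-|\big|\lesssim r\sqrt{p_v}/k+r^2/k^2.\tag{5}$$

On $I^+\times I^-$, the polynomial $P-|\hat p^+-\hat p^-|$ is bounded by $w=|I^+|+|I^-|$. Its tensor Chebyshev coefficients are thus at most $4w$. The absolute coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. So its absolute monomial coefficients, in the normalized variables, sum to at most $9^{k+1}w$.

**Step 4: unbiased estimation.** For a count $Z\sim\mathrm{Poi}(np)$ in the second sample, define $Q_i$ by $\sum_iQ_is^i/i!=e^{-x_0s}(1+s/n)^Z$. The product of these series at $s$ and $t$ has expectation $\exp((p-x_0)(s+t)+pst/n)$. Hence $\mathbb EQ_i=(p-x_0)^i$, and for $i\le k$,
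$$\mathbb EQ_i^2=\sum_{l=0}^i\binom il^2l!\,(p/n)^l(p-x_0)^{2(i-l)}\le4^ib^{2i}.$$
Here we used $|p-x_0|\le b$ and $kp/n\le r^2p/8\le b^2$.

Replace each monomial of $P$ by the corresponding product of two such independent estimators. The result $\tilde T_v$ is unbiased for $P(p_v^+,p_v^-)$, and
$$\mathbb E\big(\tilde T_v-|p_v^+-p_v^-|\big)^2\lesssim36^{2k}w^2\lesssim e^{L/20}(r^2p_v+r^4).\tag{6}$$

**Step 5: summation.** Clip $\tilde T_v$ to $[-e^{3L},e^{3L}]$ to obtain $T_v$. Clipping preserves (6) and changes the conditional mean by at most $e^{-3L}\mathbb E\tilde T_v^2\lesssim e^{-2L}$. The event that a window misses adds $O(e^{-2L})$ to both the bias and the mean squared error. Over the $B+1\le e^L$ bins these terms total $O(1/m)$.

The $T_v$ are independent. By (5), (6) and Cauchy–Schwarz, $T^\circ=\sum_vT_v$ satisfies
$$|\mathbb ET^\circ-G_B|\lesssim\sqrt{\frac B{mL}}+\frac B{mL}+\frac1m,\qquad\operatorname{Var}T^\circ\lesssim e^{L/20}\Big(\frac Lm+\frac{BL^2}{m^2}\Big).$$
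Since $B,L\le m$, these imply the claimed bounds for $T^\circ$.

Finally, let $T=T^\circ$ if the two Poisson sizes total at most $m$, and $T=0$ otherwise. By (3), the latter event has probability at most $e^{-m/4}$. By Cauchy–Schwarz, the mean changes by $O(e^{m/20-m/8})=O(1/m)$. Also $\operatorname{Var}T\le\mathbb E(T-\mathbb ET^\circ)^2\le\operatorname{Var}T^\circ+Ce^{-m/4}$. ∎

## C Upper bound for free collection

It suffices to achieve error $O(\varepsilon)$ when $\varepsilon=2^{-J}$ and $J$ is even. For $J/2\le j\le J$, write $u=J-j$.

**Step 1: the design.** For each $j$, let $e_i=\varepsilon2^{i-u/8}$ for $i\ge0$, and let $I$ be the first index with $e_I\ge1$. Then $2^I\le2^{J+u/8+1}$. For each $i<I$, draw $K_{j,i}$ fresh subgroups with $m_{j,i}$ samples each, where
$$K_{j,i}=\lceil2^{u/2+7i/4}\rceil,\qquad m_{j,i}=\Big\lceil2^j\Big(1+\frac{C_0}{Je_i^2}\Big)\Big\rceil$$
and $C_0$ is a large constant. The number of samples is
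$$\lesssim\sum_u2^{11J/4-9u/32}+\frac{2^{3J}}J\sum_{u,i}2^{-u/4-i/4}\lesssim\frac{2^{3J}}J.$$
Repeat this design independently $8(d+3)$ times. For the losses, take one sample from each of $O(d/\varepsilon^2)$ further subgroups. The total is $O(d/(\varepsilon^3\log(1/\varepsilon)))$.

**Step 2: increments in one subgroup.** Fix $f$ and define
$$\delta_{J/2}(a)=G_{2^{J/2}}(f,\mathcal D_a),\qquad\delta_j(a)=G_{2^j}(f,\mathcal D_a)-G_{2^{j-1}}(f,\mathcal D_a)\quad(j>J/2).$$
These lie in $[0,1]$ by Lemma 5.1. Write $\bar\delta_j=\mathbb E\delta_j(A)$.

Fix $j$. Apply Lemma 5.2 to each term of $\delta_j(a)$, with $m_{j,i}$ samples and $L=\log(em_{j,i})\gtrsim J$. For large $C_0$, this gives an estimator $V_i$ with bias at most $e_i$. Since $m_{j,i}\lesssim2^{3J}$, its variance is
$$\lesssim m_{j,i}^{-0.9}\lesssim\omega e_i^2,\qquad\text{where }\omega=J2^{u-0.7J}\lesssim1.$$
Put $U_i=(V_i-e_i)_+$ for $i<I$, and $U_I=0$. The number $(\mathbb E[V_i|a]-e_i)_+$ lies between $(\delta_j(a)-2e_i)_+$ and $\delta_j(a)$. The positive part is 1-Lipschitz, so for all $i\le I$,
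$$\mathbb E[(U_i-\delta_j(a))^2\,|\,a]\lesssim\min\{\delta_j(a),e_i\}^2+\omega e_i^2.\tag{7}$$

**Step 3: telescoping.** Average $U_i-U_{i+1}$ over the $K_{j,i}$ subgroups, which is possible because $m_{j,i+1}\le m_{j,i}$. Sum these averages over $i<I$ to obtain $\hat\delta_j$. Its mean is $\mathbb EU_0$. By (7),
$$\mathbb E(\hat\delta_j-\bar\delta_j)^2\lesssim e_0^2+\sum_{i<I}\frac{\mathbb E\min\{\delta_j(A),e_i\}^2+\omega e_i^2}{K_{j,i}}.\tag{8}$$
Summing geometric series gives
$$\sum_{i<I}\frac{e_i^2}{K_{j,i}}\lesssim\varepsilon^22^{J/4-23u/32},\qquad\sum_{i<I}\frac{e_i^{3/2}}{K_{j,i}}\lesssim\varepsilon^{3/2}2^{-11u/16}.$$
For $j=J/2$, the first sum shows that (8) is $O(\varepsilon^2)$. For every $j$, it bounds the terms involving $\omega$ by $C\varepsilon^2J2^{-0.45J+9u/32}\lesssim\varepsilon^22^{-u/8}$.

For $j>J/2$, use $\mathbb E\min\{\delta_j,e_i\}^2\le e_i^{3/2}\bar\delta_j^{1/2}$ and the second sum. Since $2^{-j}=\varepsilon2^u$, we obtain
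$$\mathbb E(\hat\delta_j-\bar\delta_j)^2\lesssim\varepsilon^22^{-u/8}(1+2^j\bar\delta_j)^{1/2}.$$
Chebyshev's inequality and a union bound show that, with probability at least $3/4$,
$$|\hat\delta_{J/2}-\bar\delta_{J/2}|\le C\varepsilon,\qquad|\hat\delta_j-\bar\delta_j|\le C\varepsilon2^{-u/32}(1+2^j\bar\delta_j)^{1/4}\quad\text{for all }j>J/2.\tag{9}$$
Now replace each $\hat\delta_j$ by the positive part of its median over the repetitions. Then (9) holds for all $f\in\mathcal F$ at once with probability at least $1-e^{-3}$. Assume this event.

**Step 4: choosing the resolution.** Define
$$\psi_j=2^{-j}+\sum_{l=J/2}^j\bar\delta_l=2^{-j}+\bar G_{2^j}(f),\qquad\hat\psi_j=2^{-j}+\sum_{l=J/2}^j\hat\delta_l.$$
Let $j^\star$ and $\hat\jmath$ minimize these over $J/2\le j\le J$. Set $B(f)=2^{\hat\jmath}$ and $\hat\Psi(f)=\hat\psi_{\hat\jmath}$.

For $J/2<l\le j^\star$, the inequality $\psi_{j^\star}\le\psi_{l-1}$ and nonnegativity of the increments give $2^l\bar\delta_l\le2$. In the same way, $2^l\hat\delta_l\le2$ for $J/2<l\le\hat\jmath$. In the latter case, (9) shows that $x=2^l\bar\delta_l$ satisfies $x\le2+C(1+x)^{1/4}$, so $x\lesssim1$.

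The errors in (9) therefore sum to $O(\varepsilon)$ up to either minimizer. By Lemma 5.1,
$$\mathbf{Cal}_{f^{B(f)}}\le\psi_{\hat\jmath}\le\hat\Psi(f)+C\varepsilon,\qquad\hat\Psi(f)\le\hat\psi_{j^\star}\le\psi_J+C\varepsilon\le\mathbf{Cal}_f+(C+1)\varepsilon.$$
Also $B(f)^{-2}\le\varepsilon$. With Hoeffding's inequality for the losses, (2) holds with $\eta=O(\varepsilon)$ and probability at least $0.9$. ∎

## D Lower bounds

Define
$$\mathrm{Gap}_\Pi(h)=\inf_q\mathbb E\big|\mathbb E[Y|H,A]-q(H)\big|,$$
where $q:[0,1]\to[0,1]$ ranges over measurable functions. This is at most $\min\{\mathbf{Suf}_h,\mathbf{Cal}_h\}$.

For finite $\mathcal X$, let $w_y(x)$ be the density of $h(x)$ at the output $y$, with respect to a common dominating measure $\pi$. Then
$$\mathbb E\big|\mathbb E[Y|H,A]-q(H)\big|=\int\mathbb E_{\mathcal D\sim\Pi}|\mathcal R(w_y,q(y))|\,d\pi(y),\tag{10}$$
where $\mathcal R(w,t)=\sum_xw(x)\big(\mathcal D(x,1)-t\,\mathcal D(x)\big)$.

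### D.1 Moment matching

**Lemma D.1.** For every sufficiently small $\gamma>0$ and every integer $n\ge1$, there are symmetric random variables $S^{\rm lo},S^{\rm hi}$ in $[-1,1]$ with the same first $n$ moments such that
$$\mathbb E|S^{\rm hi}|\asymp\gamma/n,\qquad\mathbb E|S^{\rm lo}|\lesssim\gamma^2/n,\qquad\mathbb E(S^{\rm hi})^2+\mathbb E(S^{\rm lo})^2\lesssim\gamma^2/n^2.$$

*Proof.* Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\zeta$ be the real even function with Fourier transform $(1-\cos\gamma\omega)\chi(\omega)$. This transform and its first four derivatives are $O(\gamma^2)$, so $|\zeta(x)|\lesssim\gamma^2(1+|x|)^{-4}$.

The symmetric positive measures
$$\tfrac12(\delta_\gamma+\delta_{-\gamma})+\zeta_+(x)\,dx\qquad\text{and}\qquad\delta_0+\zeta_-(x)\,dx$$
have equal Fourier transforms on $[-1,1]$. In particular they have the same mass, which is $1+O(\gamma^2)$. Normalize them to obtain the laws of $U^{\rm hi}$ and $U^{\rm lo}$, and set $S=\sin(U/n)$.

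For $k\le n$, all frequencies of $\sin^k(x/n)$ lie in $[-1,1]$, so the moments match. The three estimates follow from the atoms at $\pm\gamma$ and the bound on $\zeta$. ∎

### D.2 Two populations

**Lemma D.2.** For every $\kappa\ge1$ there are $c_\kappa>0$ and $m_\kappa$ such that the following holds for all integers $m\ge m_\kappa$ and $\log(em)\le n\le m$. There are a set of at most $4m^{2/3}$ points, scores $f_1,f_2$ and populations $\Pi_1,\Pi_2$ on it, and a budget $\tau\in[c_\kappa(mn)^{-1/3},(mn)^{-1/3}]$, such that:

* (a) $\mathbf{Cal}_{f_\theta}\le\tau$ under $\Pi_\theta$, for $\theta=1,2$.
* (b) $\mathrm{Gap}_{\Pi_1}(h)+\mathrm{Gap}_{\Pi_2}(h)\ge20\kappa\tau$ for every predictor $h$.
* (c) The laws of $m$ samples from one random subgroup of $\Pi_1$ and of $\Pi_2$ are within total variation $e^{-17n}$. They are equal if $n=m$.

*Proof.* **Step 1: construction.** We choose $\gamma$ in Step 3. Set
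$$B=\lfloor(mn)^{1/3}\rfloor,\quad\Delta=\frac1{8B},\quad\lambda=\frac{10m}B,\quad R=\sqrt{\frac n{9\lambda}},\quad W=e^{-20}R.$$
Then $W/n\asymp1/B$ and $W^2\le B$.

There are $B$ blocks of four points. Block $v$ has center $t_v=\frac14+\frac{2v-1}{4B}$. To draw a subgroup from $\Pi_\theta$, draw independently, in every block, two fair bits $\sigma_1,\sigma_2\in\{0,1\}$ and
$$s_\theta\sim WS^{\rm hi},\qquad s_{3-\theta}\sim WS^{\rm lo}.$$
With $g=1+s_1^2+s_2^2$, define a measure $M$ and the two scores as follows.

| point | total mass | mass of label 1 | $f_1$ | $f_2$ |
|---|---|---|---|---|
| $x_v^1$ | $g+\sigma_1$ | $g(t_v+2\Delta)+\sigma_1(t_v+\Delta)-s_1/8$ | $t_v+\Delta$ | $t_v+\Delta$ |
| $x_v^2$ | $g+\sigma_2$ | $g(t_v-2\Delta)+\sigma_2(t_v-\Delta)-s_2/8$ | $t_v-\Delta$ | $t_v-\Delta$ |
| $z_v$ | $g$ | $gt_v+(s_1+s_2)/8$ | $t_v+\Delta$ | $t_v-\Delta$ |
| $z'_v$ | $g$ | $gt_v$ | $t_v-\Delta$ | $t_v+\Delta$ |

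We have $t_v\pm2\Delta\in[\frac14,\frac34]$ and $|s_1|+|s_2|\le g$. So every point–label pair has mass at least $g/8$. The total mass is $|M|\ge4B$, and the subgroup distribution is $\mathcal D=M/|M|$.

Put $\rho=W\,\mathbb E|S^{\rm hi}|\asymp\gamma/B$. For small $\gamma$, we have $\rho\le\Delta$ and $\mathbb Es_1^2,\mathbb Es_2^2\le1$.

**Step 2: each population has a fair score.** The score $f_\theta$ gives $z_v$ and $x_v^\theta$ the same value, which cancels $s_\theta$. From the table, the sums of $M(x,1)-f_\theta(x)M(x)$ over its two levels in a block are $\pm s_{3-\theta}/8$. Hence under $\Pi_\theta$,
$$\mathbf{Cal}_{f_\theta}\le W\,\mathbb E|S^{\rm lo}|/16\le C_1\gamma\rho.\tag{11}$$

**Step 3: no predictor is fair for both.** Fix a function $w\ge0$ and numbers $t,t'$. Write
$$a_v=w(x_v^1),\qquad b_v=w(x_v^2),\qquad u_v=t_v+\Delta-t.$$
Condition on the magnitudes of all $2B$ variables $s$. Then $|M|\,\mathcal R(w,t)$ is an affine function of independent uniform signs, namely the $2\sigma-1$ and the signs of the $s$. In block $v$ their coefficients are
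$$\tfrac12a_vu_v,\qquad\tfrac12b_v(u_v-2\Delta),\qquad\tfrac18|s_1|(w(z_v)-a_v),\qquad\tfrac18|s_2|(w(z_v)-b_v).$$
By symmetry and Khintchine's inequality [18], the mean absolute value of such a function is at least a constant times the Euclidean norm of these coefficients.

Moreover, $|M|\le Z:=6B+4\sum s^2$, which depends only on the magnitudes. Jensen's inequality gives $\mathbb E[1/Z]\ge1/(14B)$. Given any single variable $s$, the mean of $Z$ is at most $18B$, because $s^2\le W^2\le B$. So $\mathbb E[|s_\theta|/Z]\ge\rho/(18B)$ under $\Pi_\theta$. Convexity of the Euclidean norm, taken over $v$, now yields
$$B\,\mathbb E_{\Pi_1}|\mathcal R(w,t)|\gtrsim\|a_vu_v\|_2+\|b_v(u_v-2\Delta)\|_2+\rho\|w(z_v)-a_v\|_2,$$
$$B\,\mathbb E_{\Pi_2}|\mathcal R(w,t')|\gtrsim\rho\|w(z_v)-b_v\|_2.$$
For each $v$, one of $|u_v|$ and $|u_v-2\Delta|$ is at least $\Delta\ge\rho$. In either case,
$$\rho a_v\le a_v|u_v|+b_v|u_v-2\Delta|+\rho|a_v-b_v|.$$
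Adding the two bounds and using the triangle inequality gives
$$B\big(\mathbb E_{\Pi_1}|\mathcal R(w,t)|+\mathbb E_{\Pi_2}|\mathcal R(w,t')|\big)\gtrsim\|a_v(|u_v|+\rho)\|_2\gtrsim\rho\sum_va_v.$$
The last step is Cauchy–Schwarz: the $u_v$ are spaced $4\Delta\ge\rho$ apart, so $\sum_v(|u_v|+\rho)^{-2}\lesssim\rho^{-2}$.

Apply this to $w_y$, $q(y)$ and $q'(y)$ for arbitrary functions $q,q'$, and integrate as in (10). Since $\int\sum_vw_y(x_v^1)\,d\pi(y)=B$,
$$\mathrm{Gap}_{\Pi_1}(h)+\mathrm{Gap}_{\Pi_2}(h)\ge c_1\rho.\tag{12}$$
Set $\tau=(C_1+1)\gamma\rho\asymp\gamma^2/B$. Choose $\gamma$, depending only on $\kappa$, so small that $c_1\rho\ge40\kappa\tau$ and $\tau\le(mn)^{-1/3}$. This proves (a) and (b) with slack, which Step 5 uses.

**Step 4: the samples are close in law.** Consider independent Poisson counts with means $\lambda M(x,y)$. Fix all the random parameters except one variable $s$. Each of the eight masses in its block has the form $\alpha+\beta s+\beta's^2$, with $\alpha\ge1/8$, $|\beta|\le1/8$ and $\beta'\ge0$. The eight values of $\beta'$ sum to 4.

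For complex $s$, the inequality $|\alpha+\beta s|\le(|\alpha+\beta s|^2+\alpha^2)/(2\alpha)$ shows that $\zeta=\alpha+\beta s+\beta's^2$ satisfies
$$|\zeta|-\operatorname{Re}\zeta\le\big(\beta^2/(2\alpha)+2\beta'\big)|s|^2.$$
Also $\sum_k|e^{-\lambda\zeta}(\lambda\zeta)^k/k!|=e^{\lambda(|\zeta|-\operatorname{Re}\zeta)}$. So the probability vector of the block's counts extends to an entire function of $s$, with $\ell_1$ norm at most $e^{9\lambda|s|^2}$. By Cauchy's formula on $|s|=R$, its $k$th Taylor coefficient has $\ell_1$ norm at most $e^nR^{-k}$.

The laws of $WS^{\rm hi}$ and $WS^{\rm lo}$ share $n$ moments. Exchanging them therefore changes the law of the counts by at most $2\sum_{k>n}e^{n-20k}\le e^{-19n}$ in total variation. Passing from $\Pi_1$ to $\Pi_2$ takes $2B\le e^n$ such exchanges.

Given $M$, the total count has mean at least $40m$. By (3), it is at least $m$ except with probability $e^{-28m}$. In that case, $m$ of the points chosen in random order are independent samples from $\mathcal D$. The two laws $P_1,P_2$ of $m$ samples are thus within $e^{-18n}+2e^{-28m}\le e^{-17n}$.

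**Step 5: exact equality when $n=m$.** For point masses $\xi_1,\dots,\xi_m$, inclusion–exclusion shows that the symmetrization of $\xi_1\otimes\dots\otimes\xi_m$ equals
$$\sum_{\emptyset\ne S\subseteq[m]}(-1)^{m-|S|}\frac{|S|^m}{m!}\Big(\frac1{|S|}\sum_{i\in S}\xi_i\Big)^{\otimes m}.$$
The absolute coefficients sum to at most $(2e)^m$. Since $P_1-P_2$ is symmetric, it equals $\int\mathcal D^{\otimes m}d\nu(\mathcal D)$ for a signed measure $\nu$ with total mass zero. Its positive and negative parts have a common mass $\eta\le e^{-17m}(2e)^m\le e^{-15m}$.

Replace the populations by $(\Pi_1+\nu_-)/(1+\eta)$ and $(\Pi_2+\nu_+)/(1+\eta)$. Their laws of $m$ samples are equal. The bound (11) increases by at most $\eta$, and $\eta\le\gamma\rho$ for $m\ge m_\kappa$. The bound (12) decreases by at most the factor $1+\eta\le2$. So (a) and (b) still hold. ∎

### D.3 Proofs of the lower bounds

We use Assouad's argument. Let $\theta$ be uniform on a $d$-dimensional binary cube. Suppose that flipping a coordinate changes the law of the data by at most $1/10$ in total variation, on average over $\theta$ and the coordinate. Then any estimate of $\theta$ has expected fraction of errors at least $0.45$. It therefore errs on at least $d/10$ coordinates with probability at least $0.35/0.9>0.38$.

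**Proof of Theorem 4.3.** Take $d$ disjoint copies of Lemma D.2. For $\theta\in\{1,2\}^d$, the population $\Pi^\theta$ picks a uniform copy $i$ and then a subgroup from $\Pi_{\theta_i}$ on that copy. The class $\mathcal F$ contains the $2^d$ scores that equal $f_1$ or $f_2$ on each copy. By (a), this is an instance with budget $\tau$.

Given $h$, estimate $\theta_i$ by the population under which $h$ has the smaller Gap on copy $i$. The quantity $\mathrm{Gap}_{\Pi^\theta}(h)$ is at least the average of the Gaps on the copies. By (b), each wrong coordinate contributes at least $10\kappa\tau/d$ to this average. Under Assouad's condition, it follows that
$$\Pr\big(\mathrm{Gap}_{\Pi^\theta}(h)\ge\kappa\tau\big)>0.38\quad\text{for uniform }\theta,\tag{13}$$
and hence for some fixed $\theta$. We check the condition in both settings.

*Equal sizes.* Extra samples only help the learner, so we may assume $m\ge m_\kappa$ after decreasing $c_\kappa$. Take $n=\lceil\Lambda\rceil$. If $n=m$, the law of the data does not depend on $\theta$. Otherwise $K/d\le e^n$, and a flip changes this law by at most $(K/d)e^{-17n}\le1/10$.

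*Free collection.* Take $m=\max\{m_\kappa,\lceil20N/d\rceil\}$ and $n=\lceil\log(em)\rceil$. Consider $\theta$ and its flip at $i$. Generate in advance the first $m$ samples of each of the first $m$ subgroups drawn from copy $i$. By (c), these arrays can be coupled to agree except with probability $me^{-17n}\le1/20$. Use the same copy indices, the same data on the other copies, and the same learner randomness in both runs.

When the arrays agree, the runs agree unless the learner takes more than $m$ samples from copy $i$. In any run this happens for at most $N/m\le d/20$ indices $i$. The average total variation is thus at most $1/10$. ∎

**Lower bounds in Theorems 4.1 and 4.2.** Theorem 4.3 with $\kappa=2$ gives the term $(m\Lambda)^{-1/3}$. For free collection it gives $\mu\log(e\mu)\gtrsim\varepsilon^{-3}$, which is the lower bound of Theorem 4.2.

For the term $\sqrt{d/K}$, let $\mathcal X=[d]$ and $\mathcal F=\{0,1\}^d$. Each subgroup is a point mass at a pair $(x,y)$, where $x$ is uniform and $y$ equals $\theta_x\in\{0,1\}$ with probability $\frac12+\gamma$. With $\tau=\frac12-\gamma$,
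$$\mathbf{Cal}_h=\mathbb E|Y-H|=\tau+\frac{2\gamma}d\sum_x|\mathbb Eh(x)-\theta_x|.$$
A flip of $\theta$ changes the law of the data by $O(K\gamma^2/d)$ in Kullback–Leibler divergence. Take $\gamma=c\sqrt{d/K}$ and estimate $\theta_x$ by rounding $\mathbb Eh(x)$. Pinsker's inequality and Assouad's argument give an excess of at least $\gamma/10$ with probability greater than $0.38$. ∎

**Prescribed budgets.** Let $(m\Lambda)^{-1/3}\le\tau'\le1/4$, and start from the equal-size instances of Theorem 4.3 with $\kappa=2$. Add a new point and two equally likely subgroups supported on it, one with label 0 and one with label 1. Give them total weight $p\le1/2$, where $p/2+(1-p)\tau=\tau'$. They contribute exactly $p/2$ to (10) for every $h$ and $q$. So $\tau'$ is a feasible budget, while (13) gives a gap of at least $\tau'+\tau/2$.

## E Proof of Corollary 4.4

Let $\bar{\mathcal D}$ be the pooled law of $(X,Y)$. By (1),
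$$\mathbf{Suf}_h\le\mathbf{Cal}_h+\mathbf{ECE}_h\le\mathbf{Suf}_h+2\mathbf{ECE}_h\le4\mathbf{Cal}_h.\tag{14}$$
For the upper bounds it therefore suffices to solve the problem of Definition 3.2 with $\mathbf{Cal}+\mathbf{ECE}$ in place of $\mathbf{Cal}$.

**Part 1.** Add $\bar{\mathcal D}$ to the population as a new subgroup of weight $1/2$. The loss is unchanged, and the calibration gap becomes $(\mathbf{Cal}+\mathbf{ECE})/2$. A sample from $\bar{\mathcal D}$ costs one sample from a fresh subgroup. Theorem 4.2 with budget $\tau/2$ gives the upper bound. For the lower bound, take the instances of Theorem 4.3 with $\kappa=5$ and use the budget $4\tau$, which is feasible by (14).

**Part 2, upper bound.** In this range $\Lambda\asymp\min\{m,\log K\}$. Follow Appendix A, where $B\le m^{2/3}$, and form the batches by a uniformly random partition. Apply Hoeffding's inequality for sampling without replacement and a union bound. With probability at least $0.95$, for all $f$ and all batches, the batch average of $G_B(f,\mathcal D_a)$ is within $Cd/\sqrt K\lesssim1/B$ of $\bar G_B(f)$. Given the partition, the batches are independent. The median argument therefore estimates every $\bar G_B(f)$ within $O(1/B)$.

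Estimate $G_B(f,\bar{\mathcal D})$ by its empirical value, using one sample from each subgroup. By Hoeffding's inequality for each bin and each $f$, with probability at least $0.95$ all errors are
$$\lesssim B\sqrt{(d+\log(2B))/K}\lesssim1/B.$$
Let $\hat\Psi(f)$ be the sum of the two estimates. Apply Lemma 5.1 both to $\Pi$ and to the population whose only subgroup is $\bar{\mathcal D}$. This gives (2) for $\mathbf{Cal}+\mathbf{ECE}$ with $\eta=O(1/B)$, and the proof of Lemma 5.3 applies unchanged.

**Part 2, lower bound.** Use the equal-size construction with $\kappa=10$. Draw $K$ subgroups from $\Pi^\theta$, and let $\hat\Pi$ be uniform over them. The data have the same law as before, so (13) still holds.

Regard each $\mathcal D$ as a vector of Euclidean norm at most one. Symmetrization and the contraction principle [18, Ch. 4] give
$$\mathbb E\sup_{\|\beta\|_1\le1}\Big|\mathbb E_{\hat\Pi}|\langle\beta,\mathcal D\rangle|-\mathbb E_{\Pi^\theta}|\langle\beta,\mathcal D\rangle|\Big|\le4/\sqrt K.$$
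For $t\in[0,1]$, the linear form $\mathcal R(w,t)$ has coefficients of $\ell_1$ norm $\sum_xw(x)$. In (10) these norms integrate to $|\mathcal X|\le4dm^{2/3}$. So with probability at least $0.99$, replacing $\Pi^\theta$ by $\hat\Pi$ changes (10) by at most $1600\,dm^{2/3}/\sqrt K$, for all $h$ and $q$ at once. This is at most $\tau$, because $\tau\gtrsim m^{-2/3}$ and $K\ge Cd^2m^3$.

With probability greater than $0.37$, the population $\hat\Pi$ therefore admits $f\in\mathcal F$ with $\mathbf{Cal}_f\le2\tau$, while the learner's output has $\mathbf{Suf}_h\ge9\tau$. By (14), the budget $8\tau$ is then feasible for the sufficiency problem. By averaging, there is a fixed feasible population on which the learner exceeds this budget by $\tau\gtrsim(m\Lambda)^{-1/3}$ with probability greater than $1/3$. ∎
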